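# Incremental Gradient in Arbitrary Order With Only a Smooth Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental gradient method minimizes an average $f=\frac1n\sum_i f_i$ of convex functions by visiting the components one at a time. When the order is arbitrary, its known guarantees depend on the mean smoothness $\bar L$ of the components. Gradient descent depends only on the smoothness $L$ of $f$, and the ratio $\rho=\bar L/L$ can be as large as $n$.

We determine the true dependence on $\rho$. After $K$ passes in any orders, the last iterate has error
$$O\Big(\frac{LR^2\log(2\rho)}{K}+\Big(\frac{L\sigma^2R^4}{K^2}\Big)^{1/3}\Big),$$
where $R$ is the initial distance to a minimizer and $\sigma$ is the mean norm of the component gradients there. We prove a matching lower bound for every schedule that uses one stable step size per pass. A logarithmic dependence was previously known for consistent linear systems.

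The proof adapts an argument developed for Oja's algorithm on adversarial streams. The upper bound extends to proximal updates, random orders and weakly convex components.

## 1 Introduction

Many learning problems ask for a minimizer of $f=\frac1n\sum_{i=1}^nf_i$, where $f_i$ is the loss on one data point. The incremental gradient method reads the data in the order given and performs $x\leftarrow x-\eta\nabla f_i(x)$ for each point. It stores one vector, and a pass uses as many component gradients as one step of gradient descent.

The two methods have very different guarantees. If $f$ is $L$-smooth, gradient descent has error $O(LR^2/K)$ after $K$ steps. If each $f_i$ is $L_i$-smooth, the best general bound for $K$ incremental passes in arbitrary order has $\bar L=\frac1n\sum_iL_i$ in place of $L$. This is so even when all components share a minimizer.

The difference is often large. Consider kernel regression with a $1$-smooth convex loss and unit feature vectors $\phi_i$, and let $\Sigma=\frac1n\sum_i\phi_i\phi_i^\top$. The natural constants are $\bar L=\mathrm{tr}[\Sigma]$ and $L=\lambda_1(\Sigma)$. Their ratio $\rho$ is the effective rank of the data. For well-spread data, the known bounds therefore allow a pass to be polynomially less effective than a gradient step. This leads to the question

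> *Is the smoothness of the average enough to make the incremental gradient method fast in every order?*

We show that it is, at the price of a factor $\log\rho$, and that this price is unavoidable.

### 1.1 Related Work

**Incremental methods.** Bertsekas [Ber11] treats the gradient and proximal variants together. The rates in [GOP19, MKR20, NTP+21] use the largest or the mean smoothness constant of the components, and recent work such as [GRS26] also assumes component smoothness. The closest general result is due to Liu and Zhou [LZ24]; see also [CD24]. Up to factors of $\log K$, they bound the last-iterate error in any order by
$$\frac{\rho LR^2}{K}+\Big(\frac{\rho L\sigma_2^2R^4}{K^2}\Big)^{1/3},\qquad \sigma_2^2:=\frac1n\sum_i\|\nabla f_i(x^*)\|^2 .$$
For losses of linear predictors, Cai, Lin and Diakonikolas [CLD24] obtain sharper data-dependent constants. With batches of size one, their leading constant still contains $(\max_iL_i)^{1/2}$. Lower bounds on the effect of gradient noise under constant step sizes appear in [SS20, CLY23, KCY25].

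**Linear systems.** Oswald [Osw94] showed that optimally relaxed Gauss–Seidel loses a factor $\log n$ against the condition number, and that Toeplitz matrices attain this loss. Oswald and Zhou [OZ15] give logarithmic bounds for Kaczmarz-type methods. These results rest on triangular truncation of one fixed matrix. We know of no earlier bound for general convex components that is subpolynomial in $\rho$.

**Streaming PCA.** Oja's update is incremental gradient ascent on rank-one quadratics. Deng, Song, Wang and Zhang [DSWZ23] analyze it with kernel features in arbitrary order, under a spectral assumption on the sum. They adapt an earlier argument for linear PCA, for which see Price and Xun [PX24]. The plan of our upper bound comes from these papers. Its dyadic step goes back to Rademacher [Rad22] and Menshov [Men23].

### 1.2 Our Result

**Theorem 1.1** (Informal version of Theorems 5.1–5.3). *Let $f_1,\dots,f_n$ be convex, let their average be $L$-smooth, and let $\rho=\bar L/L\le n$. With a linearly decaying step size, $K$ incremental passes in arbitrary orders end at a point $y_K$ with*
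$$f(y_K)-\min f\lesssim\frac{LR^2\log(2\rho)}{K}+\Big(\frac{L\sigma^2R^4}{K^2}\Big)^{1/3}.$$
*Whenever this is below the trivial bound $LR^2$, no schedule of stable per-pass step sizes improves it by more than a constant factor. If $f$ is $\mu$-strongly convex and $\sigma=0$, the worst-case number of passes needed for relative error $\epsilon$ is $\Theta\big(\frac L\mu\log(2\rho)\log\frac1\epsilon\big)$.*

Thus $\rho$ becomes $\log\rho$ in the first term of the previous bound and disappears from the second.

**Roadmap.** Section 2 explains the ideas, and Section 3 collects basic tools. Section 4 defines the algorithm and derives its first properties. Section 5 proves the main theorems from lemmas whose proofs are in the appendix. Section 6 concludes.

## 2 Technique Overview

### 2.1 The Argument for Oja's Algorithm

The analysis in [DSWZ23, PX24] must control the error that arises because each data point meets a different iterate. It has three steps.

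1. The squared displacement over any time interval is bounded by the increase of an additive quantity, the logarithm of the norm of the iterate.
2. Each prefix of the path splits into logarithmically many dyadic increments. Each increment is one fixed vector, so the spectral bound on the whole sum applies to it.
3. The error is then at most a multiple of the same additive quantity. It is absorbed once the step size is reduced by a logarithmic factor.

### 2.2 Barriers for Convex Components

For general convex functions there is no covariance matrix. The Hessians are met at different points, and their average along a trajectory can be far larger than $L$. On the real line, for example, let $f_i''$ equal $nL$ on an interval $J_i$ and vanish elsewhere, where the $J_i$ are disjoint. The average is $L$-smooth, but no quadratic with curvature below $nL$ controls any one component. There is also no growing norm to pay for movement, and the iterates move even when started at a minimizer.

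### 2.3 Overview of Our Analysis

**Divergence pays for movement.** The usual one-pass identity contains a negative sum of Bregman divergences. This sum replaces the logarithm of the norm. It controls movement on every interval, with the constant $L$ of the average (Claim 4.3).

**Chaining for convex functions.** Jensen's inequality replaces Cauchy–Schwarz in the dyadic step. All components are then evaluated at common points, where smoothness of the average applies. Grouping the components into $O(\rho)$ blocks leaves $O(\log(2\rho))$ scales (Lemmas A.1 and A.2).

**Absorption.** The remaining movement comes from the gradients at the minimizer. It has bounded length, so it costs no logarithm. Absorbing the error gives a one-pass inequality valid for every comparison point (Lemma B.1).

**Lower bound.** We use rotating rank-one quadratics, in the spirit of [Osw94]. An exact identity shows that one coordinate changes slowly for every stable step size. Random cyclic shifts of the order then decouple the passes (Appendix C).

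## 3 Preliminary

**Notations.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants. For a differentiable convex function $g$, let
$$B_g(y,x):=g(y)-g(x)-\langle\nabla g(x),y-x\rangle\ge0 .$$
We call $g$ *$L$-smooth* if $B_g(y,x)\le\frac L2\|y-x\|^2$ for all $x,y$. This is equivalent to $\nabla g$ being $L$-Lipschitz.

### 3.1 Basic Convexity Tools

**Fact 3.1.** *For differentiable convex $g$ and all $y,z,p,w$:*

1. $g(y)-g(z)=\langle\nabla g(p),y-z\rangle+B_g(y,p)-B_g(z,p)$.
2. $\langle\nabla g(p)-\nabla g(z),w\rangle\le B_g(z+w,z)+B_g(z,p)$.
3. $B_g(y,p)\le B_g(y+2(p-y),y)$.

*Proof.* Part 1 follows by expanding the definitions. In Part 2, the right side minus the left side equals $B_g(z+w,p)\ge0$.

For Part 3, let $\varphi(w):=B_g(y+w,y)$, which is convex and nonnegative, and put $w=p-y$. Then
$$B_g(y,p)=\langle\nabla\varphi(w),w\rangle-\varphi(w)\le\varphi(2w)-2\varphi(w)\le\varphi(2w).\qquad\square$$

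## 4 Basic Definitions and Properties of the Incremental Method

### 4.1 Definitions of Parameters

We allow a regularizer, which may encode a convex constraint.

**Definition 4.1.** Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be convex and differentiable, and let $\psi$ be proper, closed and convex. Put $f=\frac1n\sum_if_i$ and $F=f+\psi$. Let $x^*$ minimize $F$, let $F^*=F(x^*)$, and let $y_0$ be a starting point. This instance has *parameters* $(L,\rho,\sigma,R)$, where $1\le\rho\le n$, if

- $f$ is $L$-smooth;
- each $f_i$ is $L_i$-smooth, with $L_i\le nL$ and $\frac1n\sum_iL_i\le\rho L$;
- $\frac1n\sum_i\|\nabla f_i(x^*)\|\le\sigma$ and $\|y_0-x^*\|\le R$.

We write $B_i:=B_{f_i}$ and set
$$\ell:=3+\lceil\log_2\rho\rceil,\qquad h_{\max}:=\frac1{5L\ell}\le\frac1{15L}.$$

Since $B_i\le nB_f$, the first condition implies the second with $\rho=n$. So no separate smoothness assumption on the components is needed.

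### 4.2 Update Rule

**Definition 4.2.** Pass $k$ uses a permutation $\pi_k$ of $[n]$ and a step size $\eta_k=h_k/n$. It sets $x_0=y_{k-1}$ and computes
$$x_i=x_{i-1}-\eta_k\nabla f_{\pi_k(i)}(p_i)\quad(i\in[n]),\qquad y_k=\arg\min_x\Big\{\psi(x)+\frac{\|x-x_n\|^2}{2h_k}\Big\}.$$
The *incremental gradient method* takes $p_i=x_{i-1}$. The *incremental proximal method* takes $p_i=x_i$. When $\psi=0$ we simply have $y_k=x_n$, and we also allow $\eta_k=0$.

Our upper bounds hold for every sequence of permutations, so these may be chosen adaptively.

### 4.3 Properties Implied by the Update Rule

To study one pass, relabel the components so that $\pi_k$ is the identity. Write $h=h_k>0$ and $y=y_k$. Split the path as $x_j-x_0=u_j+v_j$, where
$$u_j:=-\frac hn\sum_{i\le j}\big(\nabla f_i(p_i)-\nabla f_i(x^*)\big),\qquad v_j:=-\frac hn\sum_{i\le j}\nabla f_i(x^*).$$

**Claim 4.3.** *The following hold for every $z\in\operatorname{dom}\psi$.*

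- *Property 1. For every $I\subseteq[n]$ and arbitrary points $q_i$,*
$$\Big\|\frac1n\sum_{i\in I}\big(\nabla f_i(q_i)-\nabla f_i(z)\big)\Big\|^2\le\frac{2L}n\sum_{i\in I}B_i(z,q_i).$$
- *Property 2. For $0\le a<b\le n$,*
$$\|u_b-u_a\|^2\le\frac{4Lh^2}{n}\sum_{a<i\le b}\big(B_i(z,p_i)+B_i(z,x^*)\big).$$
- *Property 3. $\frac1n\sum_iB_i(z,x^*)\le F(z)-F^*$.*
- *Property 4.*
$$F(y)-F(z)\le\frac{\|x_0-z\|^2-\|y-z\|^2-\|y-x_0\|^2}{2h}+\frac1n\sum_i\big(B_i(y,p_i)-B_i(z,p_i)\big).$$

*Proof.* **Property 1.** Let $G$ be the vector inside the norm. Sum Fact 3.1(2) over $I$. Since every $B_i$ is nonnegative, for all $w$ we get
$$\langle G,w\rangle\le B_f(z+w,z)+\frac1n\sum_{i\in I}B_i(z,q_i)\le\frac L2\|w\|^2+\frac1n\sum_{i\in I}B_i(z,q_i).$$
Now take $w=G/L$.

**Property 2.** Add and subtract $\nabla f_i(z)$ in each summand. Apply Property 1 once with $q_i=p_i$ and once with $q_i=x^*$, and use $\|s-t\|^2\le2\|s\|^2+2\|t\|^2$.

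**Property 3.** The left side equals $f(z)-f(x^*)-\langle\nabla f(x^*),z-x^*\rangle$. The claim follows from $-\nabla f(x^*)\in\partial\psi(x^*)$.

**Property 4.** Let $G=\frac1n\sum_i\nabla f_i(p_i)$, so that $x_n=x_0-hG$. Optimality of $y$ gives $(x_0-y)/h-G\in\partial\psi(y)$. Hence
$$\langle G,y-z\rangle+\psi(y)-\psi(z)\le\frac{\langle x_0-y,y-z\rangle}{h}=\frac{\|x_0-z\|^2-\|y-z\|^2-\|y-x_0\|^2}{2h}.$$
Combine this with the average over $i$ of Fact 3.1(1), applied to $f_i$ and $p_i$. $\square$

## 5 Our Incremental Gradient Result

### 5.1 The Guarantee for the Last Iterate

Lemma B.1 shows that, if $0<h_k\le h_{\max}$, then for all $z\in\operatorname{dom}\psi$,
$$F(y_k)-F(z)\le\frac{\|y_{k-1}-z\|^2-\|y_k-z\|^2}{2h_k}+\frac{h_k^2}{h_{\max}^2}\big(F(z)-F^*\big)+6L\sigma^2h_k^2. \tag{1}$$
We pass from (1) to the last iterate using the moving comparison points and linear schedule of Zamani and Glineur [ZG23]. Their technique was applied to incremental methods in [LZ24, CD24].

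**Theorem 5.1.** *Let $0<h\le h_{\max}$ and $h_k=h(K-k+1)/K$. For either method in Definition 4.2 and any orders,*
$$F(y_K)-F^*\le\frac{2R^2}{hK}+24L\sigma^2h^2 .$$
*In particular, the choice $h=\min\{h_{\max},(R^2/(24L\sigma^2K))^{1/3}\}$ gives*
$$F(y_K)-F^*\le\frac{15L\ell R^2}{K}+9\Big(\frac{L\sigma^2R^4}{K^2}\Big)^{1/3}.$$

*Proof.* Put $e_k=F(y_k)-F^*\ge0$ and $\beta=6L\sigma^2$. Take $z=x^*$ in (1), multiply by $h_k$ and sum. This gives
$$\sum_{k=1}^Kh_ke_k\le R^2/2+\beta Kh^3. \tag{2}$$

Let $\Gamma_k=\sum_{j=k}^Kh_j$. Define $z_1=x^*$ and, for $k<K$,
$$z_{k+1}=\frac{\Gamma_{k+1}}{\Gamma_k}z_k+\frac{h_k}{\Gamma_k}y_k .$$
Convexity of $F$ and induction give
$$\frac{F(z_k)-F^*}{\Gamma_k}\le S_k:=\sum_{1\le j<k}\frac{h_je_j}{\Gamma_j\Gamma_{j+1}} .$$
Also $y_k-z_{k+1}=(\Gamma_{k+1}/\Gamma_k)(y_k-z_k)$, so
$$\|y_k-z_{k+1}\|^2/\Gamma_{k+1}\le\|y_k-z_k\|^2/\Gamma_k .$$
Apply (1) with $z=z_k$, multiply by $h_k/\Gamma_k$ and sum. The distances telescope, leaving
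$$\sum_k\frac{h_ke_k}{\Gamma_k}-\sum_kh_kS_k\le\frac{R^2}{2\Gamma_1}+\sum_k\frac{h_k^3S_k}{h_{\max}^2}+\beta\sum_k\frac{h_k^3}{\Gamma_k}.$$

Exchanging the order of summation gives $\sum_kh_kS_k=\sum_{j<K}h_je_j/\Gamma_j$. Since $\Gamma_K=h_K$, the left side equals $e_K$. Since $h_k$ decreases, the same exchange gives $\sum_kh_k^3S_k\le\sum_{j<K}h_j^3e_j/\Gamma_j$. Therefore
$$e_K\le\frac{R^2}{2\Gamma_1}+\sum_k\frac{h_k^2}{\Gamma_k}\Big(\frac{h_ke_k}{h_{\max}^2}+\beta h_k\Big).$$

With $t=K-k+1$ we have $\Gamma_k=ht(t+1)/(2K)$. Hence $\Gamma_1\ge hK/2$ and $h_k^2/\Gamma_k\le2h/K$. By (2) and $h\le h_{\max}$,
$$e_K\le\frac{R^2}{hK}+\frac{2h}K\Big(\frac{R^2/2+\beta Kh^3}{h^2}+\beta Kh\Big)=\frac{2R^2}{hK}+4\beta h^2 .$$
For the stated choice of $h$, this is at most $3R^2/(hK)$. The second bound follows because $3\cdot24^{1/3}<9$. $\square$

### 5.2 Main Result

Call a schedule *stable* if $0\le\eta_k\le2/(\rho L)$ for all $k$. This is the range in which a gradient step is nonexpansive for every convex $\rho L$-smooth function.

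**Theorem 5.2** (Formal version of Theorem 1.1). *Fix $8\le\rho\le n$, $L,R>0$, $\sigma\ge0$ and $K\ge1$. Consider the incremental gradient method with $\psi=0$ and output $\hat y=\sum_{k=0}^Kw_ky_k$, where $w$ is a probability vector. Then*
$$\inf_{\text{stable schedule},\,w}\ \ \sup_{\text{instance, orders}}\big(f(\hat y)-\min f\big)\ \asymp\ \min\Big\{LR^2,\ \frac{LR^2\log\rho}{K}+\Big(\frac{L\sigma^2R^4}{K^2}\Big)^{1/3}\Big\}.$$
*The supremum is over instances of any dimension with $n$ components and parameters $(L,\rho,\sigma,R)$. The last iterate attains the upper bound.*

*Proof.* The zero schedule has error at most $LR^2/2$. The schedule of Theorem 5.1 is stable, because $\eta_k\le1/(15nL)$ and $\rho\le n$. The better of the two gives the upper bound.

Now fix any stable schedule and any $w$. Lemmas C.2 and C.3 give two instances, with suitable orders, whose errors are at least
$$\frac{LR^2}{8}\min\Big\{1,\frac{\ln(\rho/4)}{64K}\Big\}\qquad\text{and}\qquad\frac1{16}\min\Big\{LR^2,\frac19\Big(\frac{L\sigma^2R^4}{K^2}\Big)^{1/3}\Big\}.$$
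Take the larger one, and note that $\ln(\rho/4)\ge\frac13\ln\rho$. $\square$

**Theorem 5.3** (Strongly convex case). *Let $0<\mu\le L$.*

1. *Suppose $F(x)-F^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$. With $h_k=h\in(0,h_{\max}]$, either method satisfies, in any orders,*
$$\|y_K-x^*\|^2\le(1+\mu h)^{-K}R^2+12L\sigma^2h^2/\mu .$$
2. *Let $8\le\rho\le n$ and $L\ln(\rho/4)\ge32\mu$. There is a $\mu$-strongly convex instance with $\psi=0$ and parameters $(L,\rho,0,R)$ with the following property. For every $K$ and every stable schedule, some orders force the incremental gradient method to have*
$$\|y_K-x^*\|\ge\Big(1-\frac{32\mu}{L\ln(\rho/4)}\Big)^KR .$$

*Proof.* Taking $z=x^*$ in (1) gives
$$(1+\mu h)\|y_k-x^*\|^2\le\|y_{k-1}-x^*\|^2+12L\sigma^2h^3 .$$
Iterating proves Part 1. Part 2 is Lemma C.2(1) with $\lambda=\mu$. $\square$

## 6 Conclusion

For convex components in arbitrary order, the rate of the incremental gradient method is governed by the smoothness of the average. Component smoothness enters only through a factor $\log\rho$ in the optimization term, and that factor is necessary. Our lower bounds cover stable step sizes that are fixed in advance and constant within each pass. They do not address adaptive steps or steps that vary within a pass.

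## Appendix

**Roadmap.** Appendix A proves the chaining inequalities, and Appendix B uses them to prove (1). Appendix C contains the lower bounds. Appendix D gives two extensions.

## A Results on Sequences

Throughout this section, $g_1,\dots,g_n:\mathbb R^d\to[0,\infty)$ are convex and satisfy
$$\frac1n\sum_ig_i(w)\le\frac L2\|w\|^2\quad\text{for all }w. \tag{3}$$
In particular, $g_i(0)=0$.

**Lemma A.1.** *Let $w_0=0,w_1,\dots,w_M\in\mathbb R^d$, and let $t_1,\dots,t_n\in\{0,\dots,M\}$ be arbitrary.*

1. *If $\sum_j\|w_j-w_{j-1}\|\le\Lambda$, then $\frac1n\sum_ig_i(w_{t_i})\le\frac L2\Lambda^2$.*
2. *If $M<2^q$ for an integer $q\ge1$, then*
$$\frac1n\sum_ig_i(w_{t_i})\le\frac L2\,q\sum_{r=0}^{q-1}\ \sum_{1\le j\le M/2^r}\|w_{2^rj}-w_{2^r(j-1)}\|^2 .$$

*Proof.* **Part 1.** Let $\Delta_j=w_j-w_{j-1}$, and discard the zero increments. Every $w_t$ is a convex combination of $0$ and the vectors $\Lambda\Delta_j/\|\Delta_j\|$, $j\le t$, where the latter have weights $\|\Delta_j\|/\Lambda$. Since $g_i\ge0$,
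$$g_i(w_{t_i})\le\sum_{j\le M}\frac{\|\Delta_j\|}{\Lambda}\,g_i\Big(\frac{\Lambda\Delta_j}{\|\Delta_j\|}\Big).$$
The arguments on the right do not depend on $i$. Average over $i$ and apply (3).

**Part 2.** Let $\Delta_{r,j}=w_{2^rj}-w_{2^r(j-1)}$. For an index $t$, put $t^{(r)}=2^r\lfloor t/2^r\rfloor$. Then $t^{(0)}=t$, $t^{(q)}=0$, and $t^{(r)}-t^{(r+1)}\in\{0,2^r\}$. So $w_t$ is a sum of $q$ terms, where term $r$ is either zero or some $\Delta_{r,j}$. Jensen's inequality and $g_i\ge0$ give
$$g_i(w_{t_i})\le\frac1q\sum_r\sum_jg_i(q\Delta_{r,j}).$$
Again average over $i$ and apply (3). $\square$

**Lemma A.2.** *Suppose also that $g_i(w)\le\frac{L_i}2\|w\|^2$, with $L_i$ as in Definition 4.1. Let $u_0=0,u_1,\dots,u_n$ and $c_1,\dots,c_n\ge0$ satisfy*
$$\|u_b-u_a\|^2\le\sum_{a<j\le b}c_j\quad\text{for all }a<b.$$
*If $t_i\in\{i-1,i\}$ for every $i$, then*
$$\frac1n\sum_ig_i(u_{t_i})\le\frac L2\,\ell^2\sum_jc_j .$$

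*Proof.* Put $C=\sum_jc_j$. Going from left to right, cut $[n]$ into maximal consecutive blocks on which $\sum L_i\le nL$. Let $0=s_0<\dots<s_M=n$ be the boundaries. Two adjacent blocks have total weight above $nL$, so $M\le2\rho+1\le2^{\ell-1}$.

For $s_b<i\le s_{b+1}$, write $b(i)=b$. By convexity,
$$g_i(u_{t_i})\le\frac1\ell\,g_i\big(\ell(u_{t_i}-u_{s_{b(i)}})\big)+\frac{\ell-1}\ell\,g_i\Big(\frac{\ell}{\ell-1}u_{s_{b(i)}}\Big).$$

In the first term, $\|u_{t_i}-u_{s_{b(i)}}\|^2$ is at most the sum of the $c_j$ over the block containing $i$. The $L_i$ in a block sum to at most $nL$. So the average of the first term over $i$ is at most $\frac L2\ell C$.

For the second term, apply Lemma A.1(2) with $q=\ell-1$ to the points $\frac\ell{\ell-1}u_{s_b}$, $0\le b\le M-1$. At each scale the increments of $u$ span disjoint intervals, so their squared norms sum to at most $C$. The average of the second term is therefore at most
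$$\frac{\ell-1}{\ell}\cdot\frac L2(\ell-1)^2\cdot\frac{\ell^2}{(\ell-1)^2}\,C=\frac L2\ell(\ell-1)C .$$
Adding the two bounds proves the lemma. $\square$

## B Analysis of One Pass

**Lemma B.1.** *Inequality (1) holds for either method and every order.*

*Proof.* Use the notation of Section 4.3, and write $p_i=x_{t_i}$ with $t_i\in\{i-1,i\}$. Let
$$E:=\frac1n\sum_iB_i(z,p_i),\qquad g_i(w):=B_i(y+w,y).$$
The functions $g_i$ satisfy all the hypotheses of Appendix A. We have $p_i-y=(x_0-y)+u_{t_i}+v_{t_i}$. By Fact 3.1(3) and convexity,
$$B_i(y,p_i)\le g_i\big(2(p_i-y)\big)\le\frac13\Big(g_i\big(6(x_0-y)\big)+g_i(6u_{t_i})+g_i(6v_{t_i})\Big).$$

We average over $i$ and bound the three terms separately.

- The first is bounded by (3).
- The second is bounded by Lemma A.2. By Properties 2 and 3 of Claim 4.3, the path $u$ satisfies its hypothesis with $\sum_jc_j\le4Lh^2(E+F(z)-F^*)$.
- The third is bounded by Lemma A.1(1), since the path $v$ has length at most $h\sigma$.

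Scaling a path by $6$ multiplies each bound by $36$. We obtain
$$\frac1n\sum_iB_i(y,p_i)\le6L\|y-x_0\|^2+24L^2\ell^2h^2\big(E+F(z)-F^*\big)+6L\sigma^2h^2 .$$

Insert this into Property 4 of Claim 4.3. Since $h\le1/(15L)$, we have $6L\le1/(2h)$, so the total coefficient of $\|y-x_0\|^2$ is nonpositive. Since $24L^2\ell^2h^2\le h^2/h_{\max}^2\le1$, the total coefficient of $E$ is also nonpositive. Dropping both terms gives (1). $\square$

## C Lower Bounds

In this section $8\le\rho\le n$, $\psi=0$, and the method is incremental gradient with a stable schedule. Both constructions have minimizer $0$ and minimum value $0$. They satisfy the stronger conditions $\max_iL_i\le\rho L$ and $\max_i\|\nabla f_i(0)\|\le\sigma$.

### C.1 The Logarithmic Term

Let $0<\lambda\le L$, $m=\lfloor\rho/4\rfloor$ and $\omega=e^{2\pi\mathrm i/n}$. Put
$$H=\sum_{s=1}^m\frac1s\ge\max\{1,\ln(\rho/4)\}.$$
Identify $\mathbb C^{m+1}$ with $\mathbb R^{2m+2}$, and write its points as $x=(\xi,\zeta)$ with $\xi\in\mathbb C$ and $\zeta\in\mathbb C^m$. Define
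$$a_j=\big(\sqrt\lambda,\sqrt L\,\omega^j,\dots,\sqrt L\,\omega^{mj}\big),\qquad f_j(x)=\tfrac12|a_j^*x|^2 .$$

The real gradient of $f_j$ is $a_ja_j^*x$. Orthogonality of characters gives $f(x)=\frac12(\lambda|\xi|^2+L\|\zeta\|^2)$. Each component has smoothness $\|a_j\|^2=\lambda+mL\le\rho L$. Hence every stable update $I-\eta a_ja_j^*$ has norm at most $1$.

**Lemma C.1** (The first coordinate moves slowly). *Start at $(1,0)$ and make $T\ge1$ passes in the order $1,\dots,n$ with one stable step size $\eta$. The final point satisfies $|\xi-1|\le32T\lambda/(LH)$.*

*Proof.* Extend $a_j$ periodically, and let $x_j=(\xi_j,\zeta_j)$ for $0\le j\le N:=nT$ be the iterates. With $r_j=a_j^*x_{j-1}$, the updates are
$$\xi_j=\xi_{j-1}-\eta\sqrt\lambda\,r_j,\qquad\zeta_{j,s}=\zeta_{j-1,s}-\eta\sqrt L\,\omega^{sj}r_j .$$
Define
$$c_s=\frac1{1-\omega^s},\qquad c=\sum_{s=1}^mc_s,\qquad Z_j=\sum_{s=1}^mc_s\omega^{-sj}\zeta_{j,s}.$$
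Since $c_s(\omega^{-sj}-\omega^{-s(j-1)})=\omega^{-sj}$, we have
$$\sqrt L\,(Z_j-Z_{j-1})=\sqrt L\sum_s\omega^{-sj}\zeta_{j-1,s}-\eta Lc\,r_j=(1-\eta Lc)\,r_j-\sqrt\lambda\,\xi_{j-1}.$$

Put $\delta:=|\xi_N-1|=\eta\sqrt\lambda\,|\sum_jr_j|$. Sum the last identity over $j$, and use $Z_0=0$, $|\xi_j|\le1$ and $|1-\eta Lc|\ge\eta L\operatorname{Im}c$. This gives
$$L\delta\operatorname{Im}c\le\sqrt{\lambda L}\,|Z_N|+\lambda nT. \tag{4}$$

For $1\le s\le n/4$,
$$\operatorname{Im}c_s=\tfrac12\cot(\pi s/n)\ge\frac n{8s},\qquad|c_s|=\frac1{2\sin(\pi s/n)}\le\frac n{4s}.$$
Thus $\operatorname{Im}c\ge nH/8$ and $\sum_s|c_s|^2\le n^2/8$. Since $\|x_N\|\le1$, we also have $\|\zeta_N\|^2\le1-|\xi_N|^2\le2\delta$. Cauchy–Schwarz gives $|Z_N|\le n\sqrt\delta/2$. So (4) implies
$$\frac{LH\delta}8\le\frac{\sqrt{\lambda L\delta}}2+\lambda T\le\frac{L\delta}{16}+\lambda(T+1).$$
Since $H\ge1$ and $T\ge1$, this yields $LH\delta/16\le2\lambda T$. $\square$

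**Lemma C.2.** *Start the instance above at $y_0=(R,0)$, and fix any stable schedule.*

1. *If $32\lambda\le LH$, some orders give $\|y_K\|\ge(1-32\lambda/(LH))^KR$.*
2. *Let $\lambda=L\min\{1,H/(64K)\}$. For every fixed convex combination $\hat y$ of $y_0,\dots,y_K$, some orders give $f(\hat y)\ge\lambda R^2/8$.*

*Proof.* Let $M_k$ be the matrix of one pass in the order $1,\dots,n$ with step $\eta_k$, and let $\gamma_k$ be its top left entry. Then $|\gamma_k|\le1$. Lemma C.1 with $T=1$ gives $|\gamma_k-1|\le32\lambda/(LH)$.

Let $U=\operatorname{diag}(1,\omega,\dots,\omega^m)$. Since $a_{j+\tau}=U^\tau a_j$, shifting the order cyclically by $\tau$ changes the pass matrix to $U^\tau M_kU^{-\tau}$. Its mean over a uniform $\tau\in\{0,\dots,n-1\}$ is the diagonal part of $M_k$.

Use independent uniform shifts in the $K$ passes. Then the first coordinate of $y_k$ has expectation $R\gamma_1\cdots\gamma_k$. So some choice of shifts has $\|y_K\|\ge R|\gamma_1\cdots\gamma_K|$, which proves Part 1.

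In Part 2, $|\gamma_1\cdots\gamma_k-1|\le\sum_{j\le k}|\gamma_j-1|\le1/2$ for all $k\le K$. So the first coordinate $\hat\xi$ of $\hat y$ satisfies $|\mathbb E\hat\xi|\ge R/2$. Hence $\mathbb Ef(\hat y)\ge\frac\lambda2|\mathbb E\hat\xi|^2\ge\lambda R^2/8$. $\square$

For a constant step size, Lemma C.1 gives Part 2 directly, with the same order in every pass.

### C.2 The Noise Term

**Lemma C.3.** *There is a two-dimensional instance with parameters $(L,\rho,\sigma,R)$ with the following property. For every stable schedule and every fixed convex combination $\hat y$ of $y_0,\dots,y_K$, some orders give*
$$f(\hat y)\ge\frac1{16}\min\Big\{LR^2,\frac19\Big(\frac{L\sigma^2R^4}{K^2}\Big)^{1/3}\Big\}.$$

*Proof.* We may assume $\sigma>0$. Set
$$\lambda=L\min\Big\{1,\Big(\frac{\sigma}{27KLR}\Big)^{2/3}\Big\},\qquad N=\lfloor n/4\rfloor .$$
On points $(\xi,\zeta)\in\mathbb R^2$, take $N$ copies of each of the four functions
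$$P_\pm=\pm\sigma\zeta,\qquad Q_\pm=\big(\sqrt L\,\zeta\pm\sqrt\lambda\,\xi\big)^2 .$$
Let the remaining components be zero, and start at $y_0=(R,0)$. The average $f=\frac{2N}n(\lambda\xi^2+L\zeta^2)$ is $L$-smooth and at least $\lambda\xi^2/4$. Each component is $4L$-smooth.

Fix a pass with step $\eta\le2/(\rho L)\le1/(4L)$. Put
$$\alpha=\sqrt{\tfrac L{L+\lambda}},\qquad\beta=\sqrt{\tfrac\lambda{L+\lambda}},\qquad\theta=1-\big(1-2\eta(L+\lambda)\big)^N .$$
Then $\beta\le\alpha$ and $0\le\theta\le\min\{1,4LN\eta\}$. Processing all copies of $Q_\pm$ applies the matrix $I-\theta b_\pm b_\pm^\top$, where $b_\pm=(\pm\beta,\alpha)$. Processing all copies of $P_\pm$ changes $\zeta$ by $\mp N\eta\sigma$.

The block order $Q_-,P_+,Q_+,P_-$ defines an affine map. From $(\xi,0)$, its first two blocks lead to the point $\big((1-\theta\beta^2)\xi,\ \theta\alpha\beta\xi-N\eta\sigma\big)$. The final first coordinate is therefore $A\xi+D$, where
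$$A=(1-\theta\beta^2)^2-\theta^2\alpha^2\beta^2,\qquad D=\theta\alpha\beta N\eta\sigma .$$
We have $A\ge1-3\theta\beta^2$ and $D\ge\theta^2\beta\sigma/(6L)$. Also $A\ge0$, because $1-\theta\beta^2\ge\alpha^2\ge\theta\alpha\beta$.

The order $Q_+,P_-,Q_-,P_+$ gives the same map conjugated by the reflection $\zeta\mapsto-\zeta$. In each pass, choose between these two orders with an independent fair coin. The contribution of $\zeta$ to the first coordinate cancels in expectation, so $\mathbb E\xi_{\rm new}=A\,\mathbb E\xi+D$.

If $\mathbb E\xi\ge t$ with $t\in[0,R]$, it follows that
$$\mathbb E\xi_{\rm new}\ge t-3\theta\beta^2R+\frac{\theta^2\beta\sigma}{6L}\ge t-\frac{27\beta^3LR^2}{2\sigma}\ge t-\frac R{2K}.$$
The second step minimizes over $\theta$, and the third uses $\beta^3\le(\lambda/L)^{3/2}\le\sigma/(27KLR)$.

By induction, the first coordinate of each $y_k$ with $k\le K$ has expectation at least $R/2$. The same holds for $\hat y$. Therefore $\mathbb Ef(\hat y)\ge\lambda R^2/16$, which is the claimed bound. $\square$

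## D Two Extensions

### D.1 Random Orders

**Corollary D.1.** *Let $\psi=0$, and suppose each $\pi_k$ is uniformly distributed. The permutations may be dependent, so both random reshuffling and shuffling once are included. Then Theorem 5.1 and Theorem 5.3(1) hold in expectation with $\sigma^2$ replaced by $q^2\sigma_2^2/n$, where $q=\lfloor\log_2n\rfloor+1$.*

*Proof.* In Lemma B.1, bound the path $v$ by Lemma A.1(2) instead of Lemma A.1(1). In pass $k$ this replaces $\sigma^2$ by
$$\nu_k=\frac q{n^2}\sum_I\Big\|\sum_{i\in I}\nabla f_{\pi_k(i)}(x^*)\Big\|^2 .$$
Here $I$ ranges over the intervals $(2^r(j-1),2^rj]$ contained in $[n]$, for $0\le r<q$.

The gradients at $x^*$ sum to zero. So the gradients in two distinct positions have nonpositive expected inner product, and the term for $I$ has expectation at most $|I|\sigma_2^2$. Thus $\mathbb E\nu_k\le q^2\sigma_2^2/n$.

The proofs in Section 5 hold for each realization of the orders. They give bounds that are affine in the $\nu_k$, with deterministic nonnegative coefficients. Taking expectations finishes the proof. $\square$

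### D.2 Weakly Convex Components

**Theorem D.2.** *Let the $f_i$ be differentiable, and let $0\le\gamma\le L$. Suppose the functions $\tilde f_i=f_i+\frac\gamma2\|\cdot\|^2$ are convex and satisfy the first two conditions of Definition 4.1. Suppose also that $f$ is bounded below and that $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|\le\sigma$ for all $x$. With $\psi=0$ and $h_k=h\in(0,h_{\max}]$, the incremental gradient method satisfies, in any orders,*
$$\frac1K\sum_{k=0}^{K-1}\|\nabla f(y_k)\|^2\le\frac{3(f(y_0)-\inf f)}{hK}+108L^2\sigma^2h^2 .$$

*Proof.* Consider one pass. Split $x_j-x_0=u_j+v_j$, now with
$$u_j=-\frac hn\sum_{i\le j}\big(\nabla\tilde f_i(x_{i-1})-\nabla\tilde f_i(x_0)\big),\qquad v_j=-\frac hn\sum_{i\le j}\big(\nabla f_i(x_0)-\gamma(x_{i-1}-x_0)\big).$$
Let $s=\sigma+\|\nabla f(x_0)\|$, $r=\max_j\|x_j-x_0\|$ and $E=\frac1n\sum_iB_{\tilde f_i}(x_0,x_{i-1})$. The path $v$ has length at most $\Lambda:=h(s+Lr)$. By Property 1 of Claim 4.3, the path $u$ satisfies the hypothesis of Lemma A.2 with $\sum_jc_j=2Lh^2E$.

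Put $g_i(w)=B_{\tilde f_i}(x_0+w,x_0)$. Fact 3.1(3), convexity, and Lemmas A.1 and A.2 give
$$E\le\frac1{2n}\sum_i\big(g_i(4u_{i-1})+g_i(4v_{i-1})\big)\le8L^2\ell^2h^2E+4L\Lambda^2 .$$
Since $8L^2\ell^2h^2\le8/25$, we get $E\le6L\Lambda^2$. Hence $\|u_j\|\le h\sqrt{2LE}\le3.5\,hL\Lambda$. Using $hL\le1/15$, we obtain $r\le\frac54\Lambda$ and then $\Lambda\le\frac{12}{11}hs$.

For $G=(x_0-x_n)/h$, it follows that
$$\|G-\nabla f(x_0)\|\le\|u_n\|/h+Lr\le6Lhs .$$
The function $f$ inherits the quadratic upper bound with constant $L\le1/h$ from the average of the $\tilde f_i$. Therefore
$$f(x_n)\le f(x_0)-\frac h2\|\nabla f(x_0)\|^2+\frac h2\|G-\nabla f(x_0)\|^2\le f(x_0)-\frac h3\|\nabla f(x_0)\|^2+36L^2\sigma^2h^3 .$$
The last step uses $s^2\le2\sigma^2+2\|\nabla f(x_0)\|^2$ and $72L^2h^2\le1/3$. Summing over the passes proves the theorem. $\square$
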